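# An Elementary Coupling between the Hawkes Counter Model and the Drift Diffusion Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drift Diffusion Models (DDMs) describe a decision as a race of Brownian motions toward a threshold. Jaffard, Mezzadri, Reynaud-Bouret and Tanré showed that a Hawkes network of spiking neurons can be coupled with a DDM with correlated noise, so that trajectories and reaction times are close. Their proof rests on the Komlós–Major–Tusnády theorem and on uniform bounds for Brownian increments at random times. We give a short, self-contained proof that uses neither. Each output spike is counted in the time block of the input that caused it. This makes the blocks independent, and one-dimensional quantile transforms then suffice. We recover all four conclusions of the theorem, after two necessary corrections to its printed statement. The proof also gives smaller logarithmic factors and no dependence on the number of input neurons.

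**Keywords:** Hawkes process, Drift diffusion model, Strong approximation, Quantile coupling, Hitting time

**MSC Classification:** 60G55, 60F15, 92-10

## 1 Introduction

A basic question about decision-making is how the noisy accumulation of evidence seen in behavior arises from the spikes of neurons. On the behavioral side, the standard description is the Drift Diffusion Model of Ratcliff (1978). On the neuronal side, interacting spike trains are often described by the point processes of Hawkes (1971).

Jaffard et al. (2025) connect the two descriptions. In their Hawkes counter model, Poisson input neurons excite output neurons, whose spike counts race toward a threshold. Their main result, Theorem 3.6, couples these counts with a DDM. With $n$ copies of the network, the trajectories differ by about $n^{1/4}$ and the hitting times by about $n^{-3/4}$.

Their proof, the only one we know, follows the time-change method of Ethier and Kurtz (1986), which Chevallier et al. (2021) also apply to Hawkes processes. It starts from the theorem of Komlós, Major and Tusnády (1975, 1976), or KMT, extends it to the half-line, and applies it to both layers. The output Brownian motions are then read at random times. To replace these by deterministic times, and again to compare hitting times, the authors derive from Robbins and Siegmund (1970) a bound on $|B_t-B_u|$ that holds for all pairs $(t,u)$ at once.

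A more elementary method is to couple the increments over disjoint blocks by quantile transforms. It goes back to Csörgő and Révész (1975). Fomichov et al. (2021) use it for Lévy processes, and Coutin et al. (2025) for the Poisson measure driving a nearly unstable Hawkes process. However, these last two works give mean-square bounds on a finite interval. Here we need exponential tails on the whole half-line, with constants that do not depend on the dimension, for a process whose increments are dependent.

The present work shows that the block method nevertheless proves the whole theorem (Theorem 2.1 and Corollary 2.2). It uses two other known ideas.

- We attach each output spike to its cause, as in the cluster representation of Hawkes and Oakes (1974). The count becomes a sum of independent terms minus a remainder, as in Basrak et al. (2019).
- We compare Poisson and Gaussian quantiles through the inequality of Harremoës and Tusnády (2012); see also Short (2013). We prove it in full, following the likelihood-ratio idea of Harremoës and Tusnády.

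Our contribution is to combine these ideas so that both layers are coupled in one step, and the synaptic delay and the discretization form a single remainder. No strong approximation theorem, random time change or modulus of continuity is needed.

Section 2 presents the model and the coupling result, and Section 3 concludes. Appendix A lists the notation and Appendix B contains the proofs.

## 2 Hawkes counter model

### 2.1 Framework

Let $I$ and $J$ be disjoint finite nonempty sets of input and output neurons. Output neurons code for the categories among which a choice is made, so $|J|\ge2$. As in Theorem 3.6 of Jaffard et al. (2025), we consider one presented object and condition on the past. The weights are then deterministic, and we omit the indices of the object and of its nature.

The parameters are:

- an integer $n\ge1$ and a threshold $\theta>0$;
- input rates $\gamma^i\ge0$, bounded by $\|\gamma\|_\infty$;
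- weights $w^{i\to j}\ge0$ with $\sum_{i}w^{i\to j}=1$ for each $j$;
- an integrable kernel $g\ge0$ vanishing outside $[0,n^{-1/2}]$, with $\rho:=\|g\|_1>0$.

Set $\bar\lambda^j:=\sum_iw^{i\to j}\gamma^i$ and $\mu^j:=\rho\bar\lambda^j$. We assume $\bar\lambda_{\min}:=\min_j\bar\lambda^j>0$.

The symbol $\Box$ stands for a positive constant depending only on $\rho$ and $\|\gamma\|_\infty$. The symbol $\Box_*$ may also depend on $\bar\lambda_{\min}$ and $\theta$. Different occurrences may have different values.

### 2.2 The model

**Spiking activity.** The inputs $(\Pi^i)_{i\in I}$ are independent Poisson processes with rates $n\gamma^i$. The output $N^j$ has conditional intensity
$$\lambda^j_t=\sum_{i\in I}w^{i\to j}\int_0^tg(t-u)\,d\Pi^i_u .$$
This depends only on the inputs. Thus, given the inputs, the $N^j$ are independent Poisson processes with intensities $\lambda^j$.

We have $\mathbb E[N^j_t]=n\bar\lambda^j\mathbb G(t)$, where $\mathbb G(t):=\int_0^t\int_0^sg(u)\,du\,ds$. The support condition gives
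$$0\le\mathbb G'\le\rho,\qquad \mathbb G'=\rho\ \text{ on }[n^{-1/2},\infty),\qquad |n\bar\lambda^j\mathbb G(t)-n\mu^jt|\le\mu^j\sqrt n. \tag{1}$$

**Drift diffusion model.** For independent standard Brownian motions $(B^l)_{l\in I\cup J}$, let
$$W^j_t:=n\bar\lambda^j\mathbb G(t)+Y^j_t,\qquad Y^j_t:=\rho\sum_{i\in I}w^{i\to j}\sqrt{n\gamma^i}\,B^i_t+\sqrt{n\mu^j}\,B^j_t . \tag{2}$$
This process has the same mean as $N$, and
$$\operatorname{Cov}(W^{j}_t,W^{j'}_s)=n(t\wedge s)\Big(\rho^2\sum_{i\in I}w^{i\to j}w^{i\to j'}\gamma^i+\mathbf 1_{j=j'}\,\rho\bar\lambda^{j}\Big). \tag{3}$$

**Hitting times.** We write $\tau^{N^j}:=\inf\{t\ge0: N^j_t\ge n\theta\}$ and $\tau^{W^j}:=\inf\{t\ge0: W^j_t\ge n\theta\}$.

### 2.3 Coupling with the Drift Diffusion Model

For $\alpha\in(0,1)$, set
$$L:=\log(2|J|/\alpha),\qquad \ell(t):=L+\log(nt+1).$$

**Theorem 2.1.** *There is a coupling of $N$ and $W$ such that, for every $\alpha\in(0,1)$ with $n\ge\Box_*L$, the following bounds hold for all $j\in J$ on one event of probability more than $1-\alpha$.*

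*(a) For every $t\ge0$,*
$$|N^j_t-W^j_t|\le\Box\Big(\big(n(t\vee1)\big)^{1/4}\sqrt{\ell(t)}+\ell(t)\Big).$$

*(b) Both $\tau^{N^j}$ and $\tau^{W^j}$ are within $\Box_*\sqrt{L/n}$ of $\theta/\mu^j$.*

*(c) Their difference satisfies*
$$|\tau^{N^j}-\tau^{W^j}|\le\Box_*\,\frac{n^{1/4}\sqrt{\ell(1)}+\ell(1)}{n}.$$

The proof is given in Appendix B.2. We cut time at the points $k^2/n$, so that about $\sqrt{nt}$ blocks precede time $t$. Each block contributes an independent centered error of order one. The output spikes already counted but not yet emitted number about $\sqrt{nt}+\sqrt n$. Both effects therefore fluctuate on the scale $(n(t\vee1))^{1/4}$.

If $N$ is given in advance, one draws $W$ from its regular conditional law given $N$. As in the original proof, this uses auxiliary independent randomness.

Weakening the bounds gives the theorem of Jaffard et al. in its original form.

**Corollary 2.2** (Jaffard et al., 2025, Theorem 3.6). *Let $\alpha\in(0,1)$ and $\mathcal L:=\log\frac{|I|+|J|}{\alpha}$. If $n\ge\Box_*\mathcal L^{3/2}$, then with probability more than $1-\alpha$, for all $j\in J$:*

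1. $|N^j_t-W^j_t|\le\Box\,n^{1/4}(t\vee1)^{1/4}\log\big((nt\vee1)+1\big)^{3/4}\mathcal L^{3/4}$ *for every $t\ge0$;*
2. $\big|\tau^{N^j}-\theta/(\bar\lambda^j\|g\|_1)\big|\le\Box_*\,n^{-1/2}\mathcal L^{3/4}$;
3. $\big|\tau^{W^j}-\theta/(\bar\lambda^j\|g\|_1)\big|\le\Box_*\,n^{-1/2}\log(|J|/\alpha)$;
4. $|\tau^{N^j}-\tau^{W^j}|\le\Box_*\,(\log(n)/n)^{3/4}\mathcal L^{3/4}$.

**Remark 2.3.** This statement differs from the printed one in two places. Both corrections are necessary.

*The covariance.* The printed formula lacks the factor $\rho^2$ in (3), so the two agree when $\|g\|_1=1$. Take one input with $\gamma^i=1$. By Theorem 2.1, $(N^j_1-\mathbb E N^j_1)/\sqrt n$ converges in law to $\mathcal N(0,\rho^2+\rho)$. The printed statement would give the limit $\mathcal N(0,1+\rho)$, so it fails for $\rho\ne1$.

*Times below $1/n$.* The printed item 1 has $\log(nt+1)$, which equals our logarithm for $t\ge1/n$. As $t\downarrow0$, the count $N^j_t$ is eventually zero and $\mathbb E W^j_t=O(t)$, while $|Y^j_t|/t^{3/4}\to\infty$ in probability. The printed supremum is therefore almost surely infinite. We truncate the logarithm as Jaffard et al. do in their Theorem 2.6.

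**Remark 2.4.** No coupling of $N$ and $W$ improves the exponent $1/4$ of $n$ in general, so the precision of KMT cannot help here. Take one input with $\gamma^i=1$, $g=\sqrt n\,\mathbf 1_{[0,n^{-1/2}]}$ and $t=n^{-1/2}$. Conditioning on the input gives $\operatorname{Var}N^j_t=(\frac12+\frac13)\sqrt n$, whereas $\operatorname{Var}W^j_t=2\sqrt n$. If $n^{-1/4}(N^j_t-W^j_t)$ tended to zero in probability, centered variables of variance $5/6$ would converge in law to $\mathcal N(0,2)$. This contradicts Fatou's lemma.

## 3 Conclusion

The Hawkes counter model can be coupled with a DDM using one scalar quantile inequality, Chernoff bounds and basic properties of Brownian motion. The simplification comes from grouping output spikes by the block of their cause, which restores independence. The weights enter through convex combinations, which is why $|I|$ disappears from the bounds.

## Appendix A Table of notations

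| Notation | Description |
|---|---|
| $\Pi^i$, $N^j$ | input and output spike counts |
| $W^j$, $Y^j$ | evidence in the DDM and its centered part |
| $\rho$, $\mu^j$ | mass of $g$ and drift $\rho\bar\lambda^j$ |
| $L$, $\ell(t)$ | logarithmic factors of Theorem 2.1 |
| $Q(\nu,x)$ | Poisson quantile matched to the Gaussian value $x$ |
| $t_k$ | block endpoint $k^2/n$ |
| $Z_k$, $D_k$ | number of output spikes caused by block $k$, and its coupling error |
| $R_{k,t}$ | number of output spikes caused by the first $k$ blocks and emitted after $t$ |

## Appendix B Proofs

### B.1 Preliminary lemmas

Fix $c:=1/(8(1+\rho))$. We use two textbook bounds, valid for $v,x>0$. First, if $\mathbb E e^{sX}\le e^{vs^2}$ for $|s|\le c$, then Markov's inequality with $s=\pm(c\wedge\sqrt{x/v})$ gives
$$\mathbb P\big(|X|>2\sqrt{vx}+x/c\big)\le2e^{-x}. \tag{4}$$
Second, if $Y$ is a centered Brownian motion with $\operatorname{Var}Y_T\le v$, the reflection principle gives
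$$\mathbb P\Big(\sup_{t\le T}|Y_t|>\sqrt{2vx}\Big)\le2e^{-x}. \tag{5}$$

Let $\Phi$ be the standard Gaussian distribution function, and $F_\nu$ that of the Poisson law with mean $\nu\ge0$. Define
$$Q(\nu,x):=\min\{k\in\{0,1,\dots\}:F_\nu(k)\ge\Phi(x)\}.$$
If $\xi$ is standard Gaussian, then $Q(\nu,\xi)$ is Poisson with mean $\nu$.

**Lemma B.1.** *For all $\nu\ge0$ and $x\in\mathbb R$,*
$$|Q(\nu,x)-\nu-\sqrt\nu\,x|\le1+x^2 .$$

*Proof.* The case $\nu=0$ is trivial. Fix an integer $k\ge1$, and for $\nu>0$ set
$$a(\nu):=\int_0^1\frac{2(1-u)}{(1-u)\nu+uk}\,du,\qquad z(\nu):=(k-\nu)\sqrt{a(\nu)}.$$
The integral shows that $a(\nu)$ decreases, that $\nu^2a(\nu)$ increases, and that $a(\nu)$ lies between $1/\nu$ and $1/k$. Taylor's formula for $y\mapsto y\log(y/\nu)-y+\nu$ around $y=\nu$ gives
$$z(\nu)^2/2=k\log(k/\nu)-k+\nu .$$
Hence $z$ goes from $+\infty$ to $-\infty$, with $z'(\nu)=-1/(\nu\sqrt{a(\nu)})$. It follows that
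$$\Phi(z(\nu))=\int_\nu^\infty f,\qquad\text{for a probability density }f(y)\propto \frac{e^{-y}y^{k-1}}{\sqrt{a(y)}}\text{ on }(0,\infty).$$

We also have $F_\nu(k-1)=\int_\nu^\infty f_k$, where $f_k(y)=e^{-y}y^{k-1}/(k-1)!$ is the Gamma density. The ratios $f/f_k\propto1/\sqrt{a(y)}$ and $f_{k+1}/f\propto y\sqrt{a(y)}$ are increasing. When the ratio of two probability densities increases, their difference changes sign once, so the numerator has the larger tails. Therefore
$$F_\nu(k-1)\le\Phi(z(\nu))\le F_\nu(k).$$
Whatever the sign of $k-\nu$, the bounds on $a$ give $(k-\nu)/\sqrt k\le z(\nu)\le(k-\nu)/\sqrt\nu$. Thus, for every $k\ge1$,
$$F_\nu(k-1)\le\Phi\Big(\frac{k-\nu}{\sqrt\nu}\Big),\qquad F_\nu(k)\ge\Phi\Big(\frac{k-\nu}{\sqrt k}\Big). \tag{6}$$

Let $q:=Q(\nu,x)$. Since $\Phi(x)\le F_\nu(q)$, the first bound with $k=q+1$ gives $q\ge\nu+\sqrt\nu\,x-1$.

It remains to show that $q-1\le\nu+\sqrt\nu\,x+x^2$. The right side is nonnegative, so we may assume $k:=q-1\ge1$. Since $F_\nu(k)<\Phi(x)$, the second bound in (6) gives $k-\nu<x\sqrt k$. Solving for $\sqrt k$ and squaring,
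$$k\le\nu+\frac{x^2}{2}+x\sqrt{\nu+x^2/4}\le\nu+\sqrt\nu\,x+x^2 .\qquad\blacksquare$$

Applying this lemma twice couples both layers of the network on one block.

**Lemma B.2.** *Let $(w_i)_{i\in I}$ be a probability vector, let $\nu_i\ge0$, and let $(\xi_i)_{i\in I},\zeta$ be independent standard Gaussians. Set*
$$M:=\rho\sum_iw_iQ(\nu_i,\xi_i),\qquad m:=\rho\sum_iw_i\nu_i,\qquad S:=\rho\sum_iw_i\sqrt{\nu_i}\,\xi_i .$$
*Then $D:=Q(M,\zeta)-m-S-\sqrt m\,\zeta$ satisfies $\mathbb E e^{sD}\le e^{2s^2/c^2}$ for $|s|\le c$.*

*Proof.* Let $A:=\rho\sum_iw_i(1+\xi_i^2)$. Lemma B.1 gives $|M-m-S|\le A$, and the Cauchy–Schwarz inequality gives $|S|\le\sqrt{mA}$. If $d:=|\sqrt M-\sqrt m|$ is nonzero, then
$$d=\frac{|M-m|}{\sqrt M+\sqrt m}\le\sqrt A+\frac Ad .$$
Hence $d\le2\sqrt A$ in all cases. Using Lemma B.1 again,
$$\begin{aligned}|D|&\le|Q(M,\zeta)-M-\sqrt M\zeta|+|M-m-S|+d|\zeta|\\&\le1+\zeta^2+A+2\sqrt A\,|\zeta|\ \le\ 2(1+\zeta^2+A).\end{aligned}$$
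So $c|D|$ is at most a convex combination of $(1+\zeta^2)/4$ and the $(1+\xi_i^2)/4$. By Jensen's inequality, $\mathbb E e^{c|D|}\le e^{1/4}\sqrt2<2$.

Finally, $D$ is centered, because $\mathbb E\,Q(M,\zeta)=\mathbb E M=m$. For $|s|\le c$, expanding the exponential gives
$$\mathbb E e^{sD}\le1+(s/c)^2\,\mathbb E e^{c|D|}\le e^{2s^2/c^2}.\qquad\blacksquare$$

### B.2 Proof of Theorem 2.1

**• Construction of the coupling.**

Start from the Brownian motions in (2). Let $t_k:=k^2/n$, and call $(t_{k-1},t_k]$ the $k$-th block. The variables
$$\xi^l_k:=\frac{B^l_{t_k}-B^l_{t_{k-1}}}{\sqrt{t_k-t_{k-1}}},\qquad l\in I\cup J,\ k\ge1,$$
are independent standard Gaussians. They will determine the numbers of spikes. The spike times are drawn using additional independent randomness.

In block $k$, give input neuron $i$ exactly $X^i_k:=Q\big((2k-1)\gamma^i,\xi^i_k\big)$ spikes, at independent uniform times. This produces independent Poisson processes $\Pi^i$ with rates $n\gamma^i$, which are independent of $(B^j)_{j\in J}$.

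The input spikes of block $k$ contribute to $\lambda^j$ the function
$$\lambda^{j,k}_t:=\sum_iw^{i\to j}\int_{(t_{k-1},t_k]}g(t-u)\,d\Pi^i_u,\qquad\text{of integral}\quad M^j_k:=\rho\sum_iw^{i\to j}X^i_k .$$
Give output neuron $j$ exactly $Z^j_k:=Q(M^j_k,\xi^j_k)$ spikes, at independent times with density $\lambda^{j,k}/M^j_k$. There are none if $M^j_k=0$. We say that these spikes are *caused by block $k$*. They all occur after $t_{k-1}$.

Given the inputs, these groups of spikes are independent Poisson processes with intensities $\lambda^{j,k}$. Their superposition over $k$ has intensity $\sum_k\lambda^{j,k}=\lambda^j$, and we take it as $N^j$. Thus $(N^j)_{j\in J}$ has the required joint law.

**• Control of the difference $|N^j_t-W^j_t|$.**

Fix $j$ and drop it from the notation, writing $w_i:=w^{i\to j}$. By (3), $Y$ is a Brownian motion with $\operatorname{Var}Y_t=n\sigma^2t$, where $\sigma^2\le(1+\rho)\mu\le\Box$.

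For $t\in[t_{k-1},t_k]$, let $R_{k,t}$ be the number of output spikes caused by blocks $1,\dots,k$ that occur after $t$. Then $N_t=Z_1+\dots+Z_k-R_{k,t}$. Put $D_b:=Z_b-\mathbb E Z_b-(Y_{t_b}-Y_{t_{b-1}})$. Since $W_t=\mathbb E N_t+Y_t$, we obtain the identity
$$N_t-W_t=\sum_{b=1}^kD_b-\big(R_{k,t}-\mathbb E R_{k,t}\big)+\big(Y_{t_k}-Y_t\big). \tag{7}$$

*First term.* Each $D_b$ is the variable of Lemma B.2 with $\nu_i=(2b-1)\gamma^i$, $\xi_i=\xi^i_b$ and $\zeta=\xi^j_b$. In particular, the $D_b$ are independent. So (4) applies to their sum with $v=\Box k$.

*Second term.* Given the inputs, $R_{k,t}$ is Poisson with mean
$$V:=\sum_iw_i\int_0^{t_k}r(u)\,d\Pi^i_u,\qquad r(u):=\int_t^\infty g(y-u)\,dy .$$
We have $0\le r\le\rho$, and $r(u)=0$ for $u\le t-n^{-1/2}$. Hence
$$\mathbb E R_{k,t}=n\bar\lambda\int_0^{t_k}r(u)\,du\le\mu(2k+\sqrt n).$$
Let $|s|\le c$ and $\beta:=e^s-1$, so that $|\beta|\le2|s|$ and $\rho|\beta|\le1$. The exponential formula for Poisson processes, with the inequality $e^y-1\le y+y^2$ for $|y|\le1$, gives
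$$\begin{aligned}\log\mathbb E e^{sR_{k,t}}=\log\mathbb E e^{\beta V}&=\sum_in\gamma^i\int_0^{t_k}\big(e^{\beta w_ir(u)}-1\big)\,du\\&\le(\beta+\rho\beta^2)\,\mathbb E R_{k,t}\le\big(s+(1+4\rho)s^2\big)\,\mathbb E R_{k,t}.\end{aligned}$$
So (4) applies to $R_{k,t}-\mathbb E R_{k,t}$ with $v=\Box(k+\sqrt n)$.

*Third term.* After reversing time from $t_k$, (5) applies to its supremum over the block with $v=\Box k$.

*Union bound.* For an integer $p\ge1$, the interval $K_p:=[(p-1)/n,p/n]$ lies in $[t_{k-1},t_k]$, where $k=\lceil\sqrt p\,\rceil$. Let $x_p:=\log(48|J|p^2/\alpha)$. Apply the bounds above to the first term of (7), to the second term at both endpoints of $K_p$, and to the supremum of the third term. Outside an event of probability at most $8e^{-x_p}$, these four quantities have absolute value at most
$$\Box\Big(\sqrt{(k+\sqrt n)\,x_p}+x_p\Big).$$
The count $R_{k,t}$ is nonincreasing in $t$. Its mean, $n\mu t_k-\mathbb E N_t$, varies by at most $\mu$ on $K_p$, by (1). The bound on the second term therefore extends to all of $K_p$, with a larger constant.

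For $t\in K_p$ we have $p\le nt+1$, so $k+\sqrt n\le4\sqrt{n(t\vee1)}$ and $x_p\le6\ell(t)$. Moreover,
$$|J|\sum_{p\ge1}8e^{-x_p}=\frac{\pi^2\alpha}{36}<\frac\alpha3 .$$
This proves (a) on an event $\Omega_1$ of probability more than $1-\alpha/3$.

**• Study of the hitting times.**

Let $t^*:=\theta/\mu$, which lies between $\theta/(\rho\|\gamma\|_\infty)$ and $\theta/(\rho\bar\lambda_{\min})$. On $\Omega_1$,
$$\sup_{t\le2t^*}|N_t-W_t|\le\varepsilon:=\Box_*\Big(n^{1/4}\sqrt{\ell(1)}+\ell(1)\Big). \tag{8}$$
We choose this constant large enough that $\varepsilon\ge12(1+\rho)L$. We may assume $n\ge L$. Since $L\ge1$ and $\ell(1)\le L+\sqrt n$, we then have $\varepsilon\le\Box_*\sqrt{nL}$.

Apply (5) on $[0,2t^*]$ with $x=3L$, and use (1). On an event $\Omega_2$ of probability at least $1-2|J|e^{-3L}\ge1-\alpha/4$, we get, for every $j$,
$$\sup_{t\le2t^*}|W_t-n\mu t|+\varepsilon\le n\mu\delta,\qquad\text{where }\delta:=\Box_*\sqrt{L/n}. \tag{9}$$
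Choose the constant in the hypothesis $n\ge\Box_*L$ so that $\delta+n^{-1/2}\le t^*$ for every $j$.

Let $\tau_\pm:=\inf\{t\ge0:W_t\ge n\theta\pm\varepsilon\}$, and work on $\Omega_1\cap\Omega_2$. By (9), $W_t<n\theta-\varepsilon$ for $t<t^*-\delta$, and $W_{t^*+\delta}\ge n\theta+\varepsilon$. By (8), it follows that $N_t<n\theta$ for $t<\tau_-$, and that $N_{\tau_+}\ge n\theta$. Therefore
$$\tau^{N},\tau^{W}\in[\tau_-,\tau_+]\subset[t^*-\delta,\,t^*+\delta], \tag{10}$$
which proves (b).

It remains to bound $\tau_+-\tau_-$, which involves $W$ alone. Let $h:=3\varepsilon/(n\mu)$. The time $\tau_-$ is an almost surely finite stopping time for the filtration of $Y$. By the strong Markov property, applied without conditioning on $\Omega_1\cap\Omega_2$, the increment $Y_{\tau_-+h}-Y_{\tau_-}$ is centered Gaussian with variance $n\sigma^2h\le3(1+\rho)\varepsilon$. Hence
$$\mathbb P\big(Y_{\tau_-+h}-Y_{\tau_-}<-\varepsilon\big)\le e^{-\varepsilon/(6(1+\rho))}\le e^{-2L}\le\frac{\alpha}{4|J|}.$$
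Let $\Omega_3$ be the event that this increment is at least $-\varepsilon$ for every $j$.

On $\Omega_1\cap\Omega_2\cap\Omega_3$ we have $\tau_-\ge n^{-1/2}$ by (10). By (1), the drift of $W$ after $\tau_-$ is then exactly $n\mu$, so
$$W_{\tau_-+h}\ge(n\theta-\varepsilon)+3\varepsilon-\varepsilon=n\theta+\varepsilon .$$
Thus $|\tau^N-\tau^W|\le\tau_+-\tau_-\le h$, which is (c). The event $\Omega_1\cap\Omega_2\cap\Omega_3$ has probability more than $1-\alpha$. $\blacksquare$

### B.3 Proof of Corollary 2.2

We have $\mathcal L\ge1$ and $1\le L\le2\log(|J|/\alpha)\le2\mathcal L$. With a suitable constant, the condition $n\ge\Box_*\mathcal L^{3/2}$ therefore implies the hypothesis of Theorem 2.1, as well as $n\ge L\vee2$.

Items 2 and 3 follow from (b), since $\sqrt L\le(2\mathcal L)^{3/4}$ and $\sqrt L\le2\log(|J|/\alpha)$.

Next, $1\le\ell(t)\le2n(t\vee1)$, so
$$\big(n(t\vee1)\big)^{1/4}\sqrt{\ell(t)}+\ell(t)\le3\big(n(t\vee1)\big)^{1/4}\ell(t)^{3/4}.$$
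We also have $\ell(t)\le4\mathcal L\log\big((nt\vee1)+1\big)$. These two inequalities turn (a) into item 1. At $t=1$, together with $\log(n+1)\le2\log n$, they turn (c) into item 4. $\blacksquare$
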